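\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ophi}{\overline{\phi}}

\title{Sparsification of Bipartite-Like Clusters\\ without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bipartite-like cluster is a pair of vertex sets whose edges run mostly from one set to the other. Das, De and Sun showed that degree-based edge sampling preserves such clusters, and their number, in undirected and directed graphs. We give a short elementary proof of both results. The scalar Bernstein inequality and one union bound control the weight between every two vertex sets. This settles the claims about cuts, directed or not, and the claim about eigenvalues follows by writing a square as the area of a triangle. The proof also gives a smaller sparsifier for undirected graphs, and needs no cluster assumption for directed ones.
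\end{abstract}

\section{Introduction}

In networks of trade or migration, the interesting structure is often a pair of groups that interact heavily with each other and little with anything else. Algorithms that look for such pairs run faster on sparse graphs, so one would like to discard most edges without destroying these pairs or creating new ones. \citet{DDS} achieved this by sampling each edge according to the degrees of its endpoints. This paper gives a simpler proof of their theorems.

\paragraph{Our Results.}
Let $G=(V,E,w)$ be a weighted graph, directed or undirected, with $n$ vertices and $m$ edges. We regard $w$ as a function on ordered pairs that vanishes on non-edges and is symmetric if $G$ is undirected. For any $A,B\subseteq V$, not necessarily disjoint, let
\[
w(A,B)\triangleq\sum_{u\in A,\,v\in B}w(u,v),\qquad
\vol(A,B)\triangleq w(A,V)+w(V,B),\qquad
\ophi_G(A,B)\triangleq\frac{2w(A,B)}{\vol(A,B)},
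\]
with $0/0=0$. Then $0\le\ophi_G\le1$, and disjoint sets $A,B$ form a bipartite-like cluster when $\ophi_G(A,B)$ is large. The $k$-way dual Cheeger constant is
\[
\bar\rho_G(k)\triangleq\max_{(A_1,B_1),\dots,(A_k,B_k)}\ \min_{1\le i\le k}\ophi_G(A_i,B_i),
\]
where the $2k$ sets are pairwise disjoint and each $A_i\cup B_i$ is non-empty. These formulas cover both the undirected and the directed definitions of \citet{DDS}.

For undirected $G$, let $\J_G$ be the normalised signless Laplacian, defined in Section~\ref{sec:prelim}. Its $(k+1)$-st smallest eigenvalue measures how far $G$ is from having $k+1$ clusters \citep{Liu}. We first prove the main theorem of \citet[Theorems 1 and 5]{DDS}, whose edge bound has $\log^3n$ where ours has $\log^2n$.

\begin{theorem}[Result for undirected graphs]\label{thm:undirected}
Let $k$ be a constant, let $G$ be an undirected weighted graph with $\bar\rho_G(k)\ge1/\log n$, and put $\gamma\triangleq\lambda_{k+1}(\J_G)$. In nearly-linear time one can compute a reweighted subgraph $G^*$ that, with high probability, has $O(n\log^2n/\gamma)$ edges and satisfies
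\[
\text{(1)}\quad\bar\rho_{G^*}(k)=\Omega(\bar\rho_G(k)),\qquad\qquad
\text{(2)}\quad\lambda_{k+1}(\J_{G^*})=\Theta(\lambda_{k+1}(\J_G)).
\]
\end{theorem}

Secondly, we prove their theorem for directed graphs \citep[Theorems 2 and 6]{DDS}.

\begin{theorem}[Result for directed graphs]\label{thm:directed}
Let $G$ be a directed weighted graph with $\bar\rho_G(k)=1-o(1/k)$. In linear time one can compute a reweighted subgraph $G^*$ that, with high probability, has $O(n\log^3n)$ edges and satisfies $\bar\rho_{G^*}(k)=\Omega(\bar\rho_G(k))$. Moreover, no further cluster is created: $\bar\rho_{G^*}(k+1)\le\bar\rho_G(k+1)+o(1)$.
\end{theorem}

The sampling rule is that of Das, De and Sun, and the simplification lies in the analysis. Their proof treats the cut values by Chebyshev's inequality, the degrees by Bernstein's inequality, and the eigenvalue by the matrix Chernoff bound, applied after normalising by a truncated pseudo-inverse. For directed graphs it passes to an undirected cover, invokes the sparsification theorem of \citet{SZ}, and translates the clusters back.

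Here a single estimate on pairs of sets (Lemma~\ref{lem:sample}) replaces all of these steps. Cut values and degrees are special cases of it, and its proof is the same for directed and undirected graphs. The eigenvalues follow deterministically (Lemma~\ref{lem:eig}): the quadratic form of the signless Laplacian is a double integral of weights between level sets, so the estimate can be integrated. The analysis quotes only the scalar Bernstein inequality and the Courant--Fischer theorem.

The sampling rate in Theorem~\ref{thm:undirected} depends on $\gamma$, which \citet{DDS} treat as known to the algorithm. The main text does the same. For completeness, Appendix~\ref{app:gamma} shows how a standard linear-system solver supplies this number in nearly-linear time. The solver plays no part in the analysis of the sparsifier.

\paragraph{Related Work.}
\citet{Trevisan} connected bipartite-like clusters with the extreme eigenvalue of a graph, and \citet{Liu} extended the connection to $k$ clusters. \citet{MS} gave local algorithms for finding them. Sampling by degrees was used by \citet{ST11} for expanders and by \citet{SZ} for graphs with low-conductance clusters.

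Sparsifiers with both multiplicative and additive error were studied by \citet{Lee}, \citet{CKLV} and \citet{AKLP}. Estimates like our eigenvalue bound can be derived from matrix concentration by the ridge regularisation of \citet{CKLV}, so we claim no novelty for the form of that bound. The closest work in method is by \citet{KKTYa,KKTYb}, who proved spectral guarantees from scalar Chernoff bounds, including for degree-based sampling of expanders. They round each test vector at many scales and take a union bound over the rounded vectors. Our union bound is over vertex sets only.

The proof of Lemma~\ref{lem:sample} borrows two ideas from cut sparsification. Splitting the sampled weights into layers is due to \citet{BK}. Counting a cut only through its restriction to a layer is due to \citet{FH} and \citet{HP}. Passing from pairs of sets to eigenvalues is the theme of the converse expander mixing lemmas \citep{BN,BL}, which \citet{BST} applied to additive sparsifiers. Those lemmas bound an operator norm, and making that norm as small as $\gamma$ costs a factor $\gamma^{-2}$ in the sampling rate. Lemma~\ref{lem:eig} instead uses a two-threshold form of the level-set integration familiar from Cheeger inequalities. It keeps the multiplicative error multiplicative, and so costs only $\gamma^{-1}$.

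\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge3$, edges have positive weights, and $G$ has no isolated vertices. We write $\bar A=V\setminus A$, $\dout(u)=w(\{u\},V)$ and $\din(u)=w(V,\{u\})$. In an undirected graph both degrees are written $d(u)$, and $\vol(A)=\sum_{u\in A}d(u)$, so that $\vol(A,B)=\vol(A)+\vol(B)$. A star marks a quantity computed in $G^*$, and $a=(1\pm\eps)b$ means $|a-b|\le\eps b$.

\paragraph{Matrix Representation of Graphs.}
Let $G$ be undirected, with adjacency matrix $A_G$ and diagonal degree matrix $D$. The matrix $\J_G\triangleq I+D^{-1/2}A_GD^{-1/2}$ has eigenvalues $0\le\lambda_1(\J_G)\le\dots\le\lambda_n(\J_G)\le2$. In terms of the normalised Laplacian $\mathcal L_G=2I-\J_G$, we have $\gamma=2-\lambda_{n-k}(\mathcal L_G)$. For non-zero $x\in\mathbb R^V$, let
\[
Q(x)\triangleq x^\intercal(D+A_G)x=\frac12\sum_{u,v\in V}w(u,v)(x_u+x_v)^2,\qquad
R(x)\triangleq\frac{Q(x)}{x^\intercal Dx}.
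\]
The Courant--Fischer theorem states that
\begin{equation}\label{eq:CF}
\lambda_j(\J_G)=\min_{\dim L=j}\ \max_{0\ne x\in L}R(x),
\end{equation}
where $L$ ranges over subspaces of $\mathbb R^V$.

\paragraph{Concentration.}
We use Bernstein's inequality in the following form.

\begin{lem}\label{lem:bern}
Let $N$ be a sum of independent random variables with values in $[0,2]$. For $0<\eps\le1$ and $a>0$,
\[
\mathbf P\big[\,|N-\E N|>\eps\,\E N+a\,\big]\le2\mathrm e^{-\eps a/6}.
\]
\end{lem}

\begin{proof}
The variance of $N$ is at most $2\E N$, so Bernstein's inequality gives
$\mathbf P[|N-\E N|>t]\le2\exp\big(-t^2/(4\E N+4t/3)\big)$.
For $t=\eps\,\E N+a$ we have $4\E N+4t/3\le6t/\eps$ and $t\ge a$.
\end{proof}

\section{Proof of Theorem~\ref{thm:undirected}}\label{sec:undirected}

We prove the following quantitative version, in which $k$ need not be constant.

\begin{theorem}[Formal Statement of Theorem~\ref{thm:undirected}]\label{thm:undirected_formal}
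Let $G$ be undirected, with $\bar\rho_G(k)\ge1/\log n$ and $\gamma=\lambda_{k+1}(\J_G)$. Let $0<\eps\le1/20$ and $0<\tau\le\min\{\gamma,1/\log n\}$. Run the algorithm below at any rate $K\ge30\ln n/(\eps^3\tau)$. With probability $1-O(n^{-2})$, its output $G^*$ has at most $5Kn$ edges and satisfies
\[
\text{(1)}\quad\bar\rho_{G^*}(k)=(1\pm5\eps)\,\bar\rho_G(k),\qquad\qquad
\text{(2)}\quad\lambda_{k+1}(\J_{G^*})=(1\pm13\eps)\,\gamma.
\]
\end{theorem}

Everything before Lemma~\ref{lem:eig} in the argument below applies to directed graphs as well.

\paragraph{Algorithm.}
Given a rate $K$, for each edge $e$ from $u$ to $v$ put
\[
a_e\triangleq\min\Big\{1,\frac{Kw(u,v)}{\dout(u)}\Big\},\qquad
b_e\triangleq\min\Big\{1,\frac{Kw(u,v)}{\din(v)}\Big\},\qquad
p_e\triangleq a_e+b_e-a_eb_e.
\]
Keep each edge $e$ independently with probability $p_e$, and give it the weight $c_e\triangleq w(u,v)/p_e$ if it is kept. An undirected edge is considered once, and its orientation does not affect $p_e$. The algorithm takes $O(m)$ time, and runs online given access to the degrees. Since $\max\{a_e,b_e\}\le p_e\le a_e+b_e$, we have $\sum_ep_e\le2Kn$ and
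\begin{equation}\label{eq:light}
p_e<1\quad\Longrightarrow\quad\dout(u)\ge Kc_e\ \text{ and }\ \din(v)\ge Kc_e.
\end{equation}

\paragraph{Preserving Weights between Sets.}
The only property of the sample that we need, besides its size, is the following.

\begin{defn}
The \emph{blocks} of a pair $(A,B)$ of vertex sets are $(A,B)$, $(A,\bar B)$ and $(\bar A,B)$. A reweighted subgraph $G^*$ is an \emph{$(\eps,\delta)$-approximation} of $G$ if, for all $A,B\subseteq V$ and every block $(X,Y)$ of $(A,B)$,
\begin{equation}\label{eq:approx}
|w^*(X,Y)-w(X,Y)|\le\eps\,w(X,Y)+\delta\vol(A,B).
\end{equation}
\end{defn}

\begin{lem}\label{lem:sample}
Let $0<\eps,\delta\le1$ and $K\ge30\ln n/(\eps\delta)$. With probability $1-O(n^{-2})$, the output $G^*$ has at most $5Kn$ edges and is an $(\eps,\delta)$-approximation of $G$.
\end{lem}

\begin{proof}
The edge bound follows from $\sum_ep_e\le2Kn$ and Lemma~\ref{lem:bern} with $a=Kn$.

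For $r>0$ define the layer $E_r\triangleq\{e:p_e<1,\ c_e\ge r\}$. Let $N_r(X,Y)$ count the pairs $(u,v)\in X\times Y$ that form a kept edge of $E_r$; each edge contributes at most $2$. Edges with $p_e=1$ cause no error, and any other edge lies in $E_r$ exactly when $r\le c_e$. Hence, with $N_r=N_r(X,Y)$,
\begin{equation}\label{eq:layers}
w^*(X,Y)-w(X,Y)=\int_0^\infty(N_r-\E N_r)\,dr,\qquad
\int_0^\infty\E N_r\,dr\le w(X,Y).
\end{equation}

We claim that, with probability $1-O(n^{-2})$, for all $r$, all $A,B\subseteq V$ and all blocks $(X,Y)$ of $(A,B)$,
\begin{equation}\label{eq:count}
|N_r-\E N_r|\le\eps\,\E N_r+\delta K(|A|+|B|).
\end{equation}
Put $j=|A|+|B|$. If $j=0$, then $N_r=0$. If $j\ge1$, a single instance of \eqref{eq:count} fails with probability at most $2n^{-5j}$ by Lemma~\ref{lem:bern}. There are at most $n^2$ distinct non-empty layers, at most $(2n)^j$ pairs of total size $j$, and three blocks per pair. So the total failure probability is at most $6n^2\sum_{j\ge1}(2n^{-4})^j=O(n^{-2})$.

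Assume the claim holds, and fix $A$, $B$ and a block $(X,Y)$. Let
\[
A_r\triangleq\{u\in A:\dout(u)\ge Kr\},\qquad B_r\triangleq\{v\in B:\din(v)\ge Kr\}.
\]
If $(u,v)$ forms an edge of $E_r$, then by \eqref{eq:light} we have $u\in A\Leftrightarrow u\in A_r$ and $v\in B\Leftrightarrow v\in B_r$. Thus the random variable $N_r$ is unchanged when $(X,Y)$ is replaced by the corresponding block of $(A_r,B_r)$, and \eqref{eq:count} holds with $|A_r|+|B_r|$ in place of $|A|+|B|$. Integrate this inequality over $r$. Since
\[
\int_0^\infty K(|A_r|+|B_r|)\,dr=\sum_{u\in A}\dout(u)+\sum_{v\in B}\din(v)=\vol(A,B),
\]
\eqref{eq:layers} gives \eqref{eq:approx}.
\end{proof}

\paragraph{Preserving Clusters.}
The rest of the argument is deterministic. For the next two lemmas, let $G^*$ be an $(\eps,\delta)$-approximation of $G$ with $0<\delta\le\eps\le1/20$. Applying \eqref{eq:approx} to the pairs $(\{u\},\emptyset)$ and $(\emptyset,\{u\})$ gives
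\begin{equation}\label{eq:deg}
\dout^*(u)=(1\pm2\eps)\,\dout(u),\qquad\din^*(u)=(1\pm2\eps)\,\din(u).
\end{equation}

\begin{lem}\label{lem:cluster}
For all $A,B\subseteq V$ and all $1\le j\le n$,
\[
|\ophi_{G^*}(A,B)-\ophi_G(A,B)|\le4\eps\,\ophi_G(A,B)+3\delta,\qquad
|\bar\rho_{G^*}(j)-\bar\rho_G(j)|\le4\eps\,\bar\rho_G(j)+3\delta.
\]
\end{lem}

\begin{proof}
We omit the argument $(A,B)$. By \eqref{eq:deg}, $\vol^*=(1\pm2\eps)\vol$. If $\vol=0$, both ratios vanish. Otherwise \eqref{eq:approx} gives
\[
|\ophi_{G^*}-\ophi_G|
\le\frac{2|w^*-w|+\ophi_G\cdot|\vol^*-\vol|}{\vol^*}
\le\frac{3\eps\,\ophi_G+2\delta}{1-2\eps}
\le4\eps\,\ophi_G+3\delta.
\]
The resulting upper and lower bounds on $\ophi_{G^*}$ are increasing functions of $\ophi_G$, so they pass through the maximum and minimum that define $\bar\rho$.
\end{proof}

\paragraph{Preserving Eigenvalues.}
If $x_u+x_v>0$, then $\frac12(x_u+x_v)^2$ is the area of the triangle
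\[
\Delta_{uv}\triangleq\{(s,t)\in\mathbb R^2:\ s\le x_u,\ t\le x_v,\ s+t>0\}.
\]
This suggests integrating \eqref{eq:approx} over pairs of level sets of $x$, with thresholds in the half-plane $s+t>0$. To make the additive error integrable, we first remove two thin cones around the axes.

\begin{lem}\label{lem:eig}
If $G$ is undirected, then $|\lambda_j(\J_{G^*})-\lambda_j(\J_G)|\le10\eps\,\lambda_j(\J_G)+3\delta/\eps$ for all $1\le j\le n$.
\end{lem}

\begin{proof}
Fix a non-zero $x\in\mathbb R^V$, let $U_s\triangleq\{u:x_u\ge s\}$, and define
\[
W\triangleq\big\{(s,t):\ \min\{|s|,|t|\}\ge\eps(s+t)>0\big\},\qquad
F(x)\triangleq\iint_Ww(U_s,U_t)\,ds\,dt.
\]
Put $S(x)\triangleq F(x)+F(-x)$.

We first compare $S$ with $Q$. By definition, $F(x)=\sum_{u,v}w(u,v)\operatorname{area}(\Delta_{uv}\cap W)$. With $\ell=\max\{x_u+x_v,0\}$, the triangle $\Delta_{uv}$ has area $\ell^2/2$ and lies in the strip $0<s+t\le\ell$. On a line $s+t=z>0$, the points outside $W$ have $s$ in one of two intervals of length $2\eps z$. So $\Delta_{uv}\setminus W$ has area at most $\int_0^\ell4\eps z\,dz=4\eps\cdot\ell^2/2$. Adding the contributions of $x$ and $-x$, and arguing likewise in $G^*$, we obtain
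\begin{equation}\label{eq:SQ}
(1-4\eps)\,Q(x)\le S(x)\le Q(x),\qquad(1-4\eps)\,Q^*(x)\le S^*(x)\le Q^*(x).
\end{equation}

Next we compare $S^*$ with $S$. Let $T_s\triangleq U_s$ for $s>0$, and $T_s\triangleq V\setminus U_s$ for $s<0$. At a point of $W$ both coordinates are non-zero and at least one is positive, so $(U_s,U_t)$ is a block of $(T_s,T_t)$. By \eqref{eq:approx} and the symmetry of $W$,
\[
|F^*(x)-F(x)|\le\eps F(x)+2\delta\iint_W\vol(T_s)\,ds\,dt.
\]
A vertex $u$ belongs to $T_s$ only if $s$ lies between $0$ and $x_u$. For fixed $s$, the condition $0<s+t\le|s|/\eps$ confines $t$ to an interval of length $|s|/\eps$. Therefore
\[
\iint_W\vol(T_s)\,ds\,dt\le\sum_ud(u)\int_0^{|x_u|}\frac s\eps\,ds=\frac{x^\intercal Dx}{2\eps}.
\]
Adding the bounds for $x$ and $-x$ gives
\begin{equation}\label{eq:SS}
|S^*(x)-S(x)|\le\eps S(x)+\frac{2\delta}\eps\,x^\intercal Dx.
\end{equation}

Finally, $x^\intercal D^*x=(1\pm2\eps)\,x^\intercal Dx$ by \eqref{eq:deg}. Together with \eqref{eq:SQ} and \eqref{eq:SS}, this yields
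\[
\frac{(1-\eps)(1-4\eps)R(x)-2\delta/\eps}{1+2\eps}\ \le\ R^*(x)\ \le\ \frac{(1+\eps)R(x)+2\delta/\eps}{(1-4\eps)(1-2\eps)}.
\]
As $\eps\le1/20$, the value $R^*(x)$ lies between $(1-10\eps)R(x)-3\delta/\eps$ and $(1+10\eps)R(x)+3\delta/\eps$. This holds for every $x$, so the lemma follows from \eqref{eq:CF}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:undirected_formal} and~\ref{thm:undirected}]
Apply Lemma~\ref{lem:sample} with $\delta=\eps^2\tau$, which is at most $\eps$. Since $\tau\le\bar\rho_G(k)$, Lemma~\ref{lem:cluster} gives (1). It also shows that each of the $k$ optimal clusters of $G$ keeps its own ratio $\ophi$ up to a factor $1\pm5\eps$. Since $\tau\le\gamma$, Lemma~\ref{lem:eig} gives (2). This proves Theorem~\ref{thm:undirected_formal}.

For Theorem~\ref{thm:undirected}, take $\eps=1/20$, $\tau=\min\{\gamma,1/\log n\}$ and the smallest permitted $K$. As $\gamma\le2$, the number of edges is
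\[
O\Big(\frac{n\log n}\gamma+n\log^2n\Big)=O\Big(\frac{n\log^2n}\gamma\Big).
\]
If $\gamma=0$, the edge bound is vacuous and we return $G$.
\end{proof}

Theorem~\ref{thm:undirected_formal} also covers the rate $K=C\log^3n/\gamma$ chosen by \citet{DDS}. For large $n$ that rate permits $\eps=O((\log n)^{-1/3})$, so their sparsifier preserves both quantities up to a factor $1\pm o(1)$.

\section{Proof of Theorem~\ref{thm:directed}}\label{sec:directed}

Lemmas~\ref{lem:sample} and~\ref{lem:cluster} hold for directed graphs, so no reduction is needed.

\begin{theorem}[Formal Statement of Theorem~\ref{thm:directed}]\label{thm:directed_formal}
Let $G$ be any directed weighted graph, let $0<\eps\le1/20$, and run the algorithm at rate $K=30\ln n/\eps^2$. With probability $1-O(n^{-2})$, its output $G^*$ has $O(n\log n/\eps^2)$ edges and satisfies
\[
|\ophi_{G^*}(A,B)-\ophi_G(A,B)|\le7\eps,\qquad|\bar\rho_{G^*}(j)-\bar\rho_G(j)|\le7\eps
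\]
for all $A,B\subseteq V$ and all $1\le j\le n$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:directed_formal} and~\ref{thm:directed}]
Lemmas~\ref{lem:sample} and~\ref{lem:cluster} with $\delta=\eps$ give Theorem~\ref{thm:directed_formal}, because $\ophi_G\le1$. Now take $\eps=1/(20\ln n)$, so that $G^*$ has $O(n\log^3n)$ edges. The case $j=k$ gives $\bar\rho_{G^*}(k)\ge\bar\rho_G(k)-o(1)=(1-o(1))\,\bar\rho_G(k)$. The case $j=k+1$ gives the last assertion of Theorem~\ref{thm:directed}.
\end{proof}

\citet{DDS} track the number of directed clusters through the semi-double cover $H$, which has an undirected edge $\{u_1,v_2\}$ of weight $w(u,v)$ for each edge $(u,v)$ of $G$. Their guarantee for $H$ also follows from our lemmas. Sampling $G$ at rate $K$ is the same as sampling $H$ at rate $K$. Once isolated vertices are deleted, $\mathcal L$ and $\J$ have the same spectrum for each of the bipartite graphs $H$ and $H^*$. Write $\lambda=\lambda_{k+1}(\mathcal L_H)$, and apply Lemmas~\ref{lem:sample} and~\ref{lem:eig} with $\eps=1/20$ and $\delta=\eps^2\lambda$. With high probability $\lambda_{k+1}(\mathcal L_{H^*})=\Theta(\lambda)$, provided that $K\ge C\log n/\lambda$ for a large constant $C$. This is the order of the rate in their construction.

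\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2022)]{AKLP}
A.~Agarwal, S.~Khanna, H.~Li and P.~Patil.
Sublinear algorithms for hierarchical clustering.
arXiv:2206.07633, 2022.

\bibitem[Bansal et~al.(2019)]{BST}
N.~Bansal, O.~Svensson and L.~Trevisan.
New notions and constructions of sparsification for graphs and hypergraphs.
In \emph{FOCS}, 2019. arXiv:1905.01495.

\bibitem[Bencz\'ur and Karger(2015)]{BK}
A.~Bencz\'ur and D.~R. Karger.
Randomized approximation schemes for cuts and flows in capacitated graphs.
\emph{SIAM J. Comput.}, 44(2), 2015. arXiv:cs/0207078.

\bibitem[Bilu and Linial(2006)]{BL}
Y.~Bilu and N.~Linial.
Lifts, discrepancy and nearly optimal spectral gap.
\emph{Combinatorica}, 26(5), 2006.

\bibitem[Bollob\'as and Nikiforov(2004)]{BN}
B.~Bollob\'as and V.~Nikiforov.
Hermitian matrices and graphs: singular values and discrepancy.
\emph{Discrete Math.}, 285:17--32, 2004.

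\bibitem[Calandriello et~al.(2018)]{CKLV}
D.~Calandriello, I.~Koutis, A.~Lazaric and M.~Valko.
Improved large-scale graph learning through ridge spectral sparsification.
In \emph{ICML}, 2018.

\bibitem[Das et~al.(2025)]{DDS}
J.~Das, S.~De and H.~Sun.
Online sparsification of bipartite-like clusters in graphs.
In \emph{ICML}, 2025. arXiv:2508.05437.

\bibitem[Fung and Harvey(2010)]{FH}
W.~S. Fung and N.~J.~A. Harvey.
Graph sparsification by edge-connectivity and random spanning trees.
arXiv:1005.0265, 2010.

\bibitem[Hariharan and Panigrahi(2010)]{HP}
R.~Hariharan and D.~Panigrahi.
A general framework for graph sparsification.
arXiv:1004.4080, 2010.

\bibitem[Kapralov et~al.(2021a)]{KKTYa}
M.~Kapralov, R.~Krauthgamer, J.~Tardos and Y.~Yoshida.
Towards tight bounds for spectral sparsification of hypergraphs.
In \emph{STOC}, 2021. arXiv:2011.06530.

\bibitem[Kapralov et~al.(2021b)]{KKTYb}
M.~Kapralov, R.~Krauthgamer, J.~Tardos and Y.~Yoshida.
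Spectral hypergraph sparsifiers of nearly linear size.
In \emph{FOCS}, 2021. arXiv:2106.02353.

\bibitem[Lee(2014)]{Lee}
Y.~T. Lee.
Probabilistic spectral sparsification in sublinear time.
arXiv:1401.0085, 2014.

\bibitem[Liu(2015)]{Liu}
S.~Liu.
Multi-way dual Cheeger constants and spectral bounds of graphs.
\emph{Adv. Math.}, 268, 2015.

\bibitem[Macgregor and Sun(2021)]{MS}
P.~Macgregor and H.~Sun.
Local algorithms for finding densely connected clusters.
In \emph{ICML}, 2021.

\bibitem[Musco and Musco(2015)]{MM}
C.~Musco and C.~Musco.
Randomized block Krylov methods for stronger and faster approximate singular value decomposition.
In \emph{NIPS}, 2015. arXiv:1504.05477.

\bibitem[Spielman and Teng(2011)]{ST11}
D.~A. Spielman and S.-H. Teng.
Spectral sparsification of graphs.
\emph{SIAM J. Comput.}, 40(4):981--1025, 2011.

\bibitem[Spielman and Teng(2014)]{ST14}
D.~A. Spielman and S.-H. Teng.
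Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems.
\emph{SIAM J. Matrix Anal. Appl.}, 35(3), 2014. arXiv:cs/0607105.

\bibitem[Sun and Zanetti(2019)]{SZ}
H.~Sun and L.~Zanetti.
Distributed graph clustering and sparsification.
\emph{ACM Trans. Parallel Comput.}, 6(3), 2019. arXiv:1711.01262.

\bibitem[Trevisan(2009)]{Trevisan}
L.~Trevisan.
Max cut and the smallest eigenvalue.
In \emph{STOC}, 2009.

\end{thebibliography}

\appendix

\section{Omitted Detail from Section~\ref{sec:undirected}}\label{app:gamma}

This appendix is needed only if $\gamma$ is not supplied to the algorithm. We estimate it, for constant $k$, by randomised subspace iteration (see, e.g., \citealp{MM}) on an inverse matrix, much as \citet{ST14} approximate Fiedler vectors. Time is counted in arithmetic operations.

\paragraph{The Estimate.}
Let $M\triangleq\J_G+I/n$, whose eigenvalues lie in $[1/n,3]$, and let $\mu\triangleq\lambda_{k+1}(M)=\gamma+1/n$. Let $\Pi$ be an $n\times(k+1)$ matrix of independent standard Gaussians. Put $q\triangleq\lceil4\log_2n\rceil$, and let $\sigma$ be the smallest singular value of $M^{-q}\Pi$. If the columns of $P$ are orthonormal eigenvectors for the $k+1$ smallest eigenvalues of $M$, then
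\[
\mu^{-q}\,\sigma_{\min}(P^\intercal\Pi)\le\sigma\le\mu^{-q}\,\|\Pi\|_F.
\]
The lower bound follows by projecting onto the columns of $P$. For the upper bound, take a unit vector $y$ with $\Pi y$ orthogonal to the first $k$ of them.

The square matrix $P^\intercal\Pi$ is standard Gaussian, so the distance from each column to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $1-1/n$ all these distances exceed $n^{-2}$. In that case $\sigma_{\min}(P^\intercal\Pi)\ge n^{-3}$, since a unit vector has a coordinate of absolute value at least $1/n$. By Markov's inequality, $\|\Pi\|_F\le n^3$ with probability at least $1-n^{-4}$. On these events, any $\tilde\sigma$ within a factor $2$ of $\sigma$ satisfies
\[
g\triangleq\tilde\sigma^{-1/q}\in[\mu/2,\,2\mu],
\]
because $(2n^3)^{1/q}\le2$.

\paragraph{Running Time.}
We use the following theorem of \citet{ST14}. Given a non-singular symmetric diagonally dominant matrix $Z$ with $O(m)$ non-zero entries, a vector $b$ and $0<\eta\le1/2$, one can compute $z$ with $\|z-Z^{-1}b\|_Z\le\eta\|Z^{-1}b\|_Z$ in expected time $m\log^{O(1)}n\cdot\log(1/\eta)$. Here $\|z\|_Z^2=z^\intercal Zz$. Restarting slow runs makes the time bound hold with high probability, at the cost of a factor $O(\log n)$.

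Take $Z=D^{1/2}MD^{1/2}=(1+1/n)D+A_G$. One call then computes $M^{-1}y=D^{1/2}Z^{-1}D^{1/2}y$ with Euclidean error at most $n\eta\|y\|$. Hence $q$ successive calls compute $M^{-q}y$ with error at most $((1+\eta)^q-1)\,n^q\|y\|\le(2n)^q\eta\|y\|$. With $\eta=(6n)^{-q}n^{-8}$, we obtain $M^{-q}\Pi$ up to an error of norm at most $3^{-q}n^{-5}\le\sigma/4$. The Gram matrix of the result has constant size and yields $\tilde\sigma$. Since $\log(1/\eta)=O(\log^2n)$, the total time is nearly linear.

\paragraph{Choosing the Rate.}
If $g<4/n$, then $\gamma<8/n$, so $G$ already has at most $n^2=O(n/\gamma)$ edges and we return it. Otherwise $\mu\ge2/n$, so $\mu/2\le\gamma\le\mu$ and $\gamma/8\le g/4\le\gamma$. Theorem~\ref{thm:undirected_formal} with $\eps=1/20$ and $\tau=\min\{g/4,1/\log n\}$ now gives Theorem~\ref{thm:undirected}, with $G$ and $k$ as the only input.

\end{document}
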